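# Oracle-free Learning in Mean-Field Games with Common Noise: Horizon-Free Memory and Tight Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in finite Mean-Field Games (MFGs) with common noise. The mean-field of such a game is a random process, and the standard descriptions of an equilibrium are exponentially large in either the horizon or the number of states. We show that both costs can be avoided when agents interact through an $L$-Lipschitz reward that is monotone or has a potential. An agent can play an $\epsilon$-equilibrium by tracking $K$ simulated copies of itself, where $K$ is independent of the horizon and at most logarithmic in the number of states and actions. We call the resulting algorithm *Ladder Learning*. Let $n$ bound the numbers of states, actions and noise values, the effective horizon, and the diameter. The algorithm uses $n^{O(L^2/\epsilon^2)}$ steps of a single sample path, and we prove that $n^{\Omega(L^2/\epsilon^2)}$ steps are necessary. For fixed $L$ and $\epsilon$, its running time is polynomial if the reward has both properties, and $n^{O(\log n)}$ if it has either one. Under the randomized Exponential Time Hypothesis, the latter exponent is optimal up to a factor $(\log\log n)^2$.

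## 1 INTRODUCTION

Mean-Field Games (Huang et al., 2006; Lasry and Lions, 2007) replace a large population by one generic agent and a distribution, the mean-field. Zaman et al. (2023) showed that this agent can learn an equilibrium from its own sample path, without an oracle that simulates the population. Their target is a stationary, regularized equilibrium, and their analysis assumes a contraction. The learner then has to find only one distribution.

Many populations are exposed to *common noise*, such as weather, demand shocks or recessions. Their mean-field never settles, because it depends on the history of the shocks. An equilibrium can be described on the tree of shock histories, which is exponential in the horizon. It can also be described by a master equation on the simplex of mean-fields, whose grid is exponential in the number of states. This difficulty has shaped heterogeneous-agent economics since Krusell and Smith (1998), and Moll (2025) argues that it makes rational expectations implausible in such models. We therefore ask:

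> *Can a generic agent learn an equilibrium under common noise from one sample path, without a cost exponential in the horizon or in the number of states?*

We show that it can, in both monotone and potential games. The agent simulates a ladder of copies of itself. Each copy forecasts rewards from the current positions of the copies below it and responds optimally to that forecast. A short ladder suffices however long the horizon is. Neither the noise nor the population has to mix.

### 1.1 Main Results

Throughout, $\epsilon$ is the exploitability per time step.

1. **Horizon-free memory.** Every monotone or potential game has an $\epsilon$-equilibrium in which an agent tracks $K=\mathrm{poly}(L/\epsilon)\log(SA)$ copies of itself, for $S$ states and $A$ actions. If the game has both properties, $K=O(L^2/\epsilon^2)$ suffices (Theorem 1). The same decision tables serve every initial distribution.
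2. **Sample complexity.** The minimax length of the sample path is $n^{\Theta(L^2/\epsilon^2)}$ (Corollary 1 and Theorem 2).
3. **Time complexity.** At fixed accuracy, games that are both monotone and potential are solved in polynomial time. Either property alone gives time $n^{O(\log n)}$. This is nearly optimal in both classes under the randomized Exponential Time Hypothesis, even for a known model (Theorem 3).
4. **Uniform equilibria.** One finite-memory policy is an $\epsilon$-equilibrium for all discount factors close enough to one (Corollary 2).

We use no contraction or regularization. We do assume that the mean-field affects only the rewards. In potential games that are not monotone, our equilibrium also uses a public random signal. Both lower bounds allow such a signal. All proofs are in the Appendix.

### 1.2 Relevant Literature

**Learning without common noise.** We use the access model of Zaman et al. (2023). Zeng et al. (2025) extend single-path learning to a class of herding games. Huang et al. (2024) give sample bounds for general games in terms of a model class. In all of these works the equilibrium mean-field is deterministic.

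**Learning with common noise.** The closest result is that of Perrin et al. (2020). They prove that continuous-time fictitious play converges in monotone games with common noise, using policies indexed by shock histories. Perrin et al. (2022) use neural networks to learn master policies, which serve every initial distribution. Both analyses assume exact best responses. To our knowledge, no published algorithm for monotone or potential games with common noise has a guarantee that is subexponential in both the horizon and the number of states.

| | Structure | Common noise | Mean-field in dynamics | Single path | Finite sample bound |
|---|---|---|---|---|---|
| Zaman et al. (2023) | contraction | ✗ | ✓ | ✓ | ✓ |
| Zeng et al. (2025) | herding | ✗ | ✓ | ✓ | ✓ |
| Huang et al. (2024) | model class | ✗ | ✓ | ✗ | ✓ |
| Perrin et al. (2020) | monotone | ✓ | ✗ | ✗ | ✗ |
| This work | monotone or potential | ✓ | ✗ | ✓ | ✓ |

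Appendix A discusses further work and credits the techniques we use.

## 2 FORMULATION & BACKGROUND

Let $\mathcal S,\mathcal A,\mathcal Z$ be finite sets of states, actions and noise values, of sizes $S,A\ge2$ and $Z$. Put $\mathcal X=\mathcal S\times\mathcal A$. Write $\Delta(\mathcal X)$ for its simplex and $e_x$ for the point mass at $x$. From a given $z_0$ and $s_0\sim p_0$, the noise and the generic agent evolve by independent draws
$$z_{t+1}\sim Q(\cdot\mid z_t),\qquad s_{t+1}\sim P(\cdot\mid z_t,s_t,a_t).$$
Under noise $z$ and mean-field $\mu\in\Delta(\mathcal X)$, the rewards form a vector $R(z,\mu)\in[0,1]^{\mathcal X}$. We often omit $z$. The discount factor is $\rho\in(0,1)$ and the effective horizon is $H=1/(1-\rho)$. For a bounded process $U$, let
$$\mathbb E_\rho[U]=(1-\rho)\,\mathbb E\sum_{t\ge0}\rho^tU_t .$$

A policy $\pi$ chooses $a_t$ from $z_{0:t}$, the agent's own history, and private randomness. Its *flow* $\mu^\pi_t$ is the law of $(s_t,a_t)$ when the noise path is held fixed at $z_{0:t}$. Flows form a convex set, since an agent can choose between two policies by a private coin at time $0$.

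**Definition 1.** The exploitability of $\pi$ is
$$\mathcal E(\pi)=\sup_{\pi'}\ \mathbb E_\rho\big\langle R(z,\mu^\pi),\,\mu^{\pi'}-\mu^\pi\big\rangle .$$
The policy is an *$\epsilon$-Mean-Field Equilibrium* ($\epsilon$-MFE) if $\mathcal E(\pi)\le\epsilon$.

A *public signal* is a process $\omega_t$ generated from $z_{0:t}$ and independent randomness. If one is supplied with $\pi$, all policies, including deviations, may use $\omega_{0:t}$. Flows are then defined with $(z,\omega)_{0:t}$ held fixed. In this case we speak of a *weak* $\epsilon$-MFE, in the spirit of Carmona et al. (2016). Every $\epsilon$-MFE is a weak one.

**Assumption 1 (Lipschitz rewards).** For some $L\ge1$ and all $z,\mu,\nu$, we have $\|R(z,\mu)-R(z,\nu)\|_\infty\le L\|\mu-\nu\|_1$.

**Assumption 2 (Structure).** At least one of the following holds.

- **(M)** *Monotonicity:* $\langle R(z,\mu)-R(z,\nu),\mu-\nu\rangle\le0$ for all $z,\mu,\nu$.
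- **(P)** *Potential:* there is a function $W$ with $W(z,\nu)-W(z,\mu)=\int_0^1\langle R(z,\mu+u(\nu-\mu)),\nu-\mu\rangle\,du$ for all $z,\mu,\nu$.

Condition (M) expresses aversion to crowds. Condition (P) also allows attraction and multiple equilibria. It implies
$$|W(\nu)-W(\mu)|\le1,\qquad |W(\nu)-W(\mu)-\langle R(\mu),\nu-\mu\rangle|\le\tfrac L2\|\nu-\mu\|_1^2. \tag{1}$$

We obtain stronger bounds in two subcases.

- **(MP)** Both conditions hold, so $W$ is concave. The congestion game simulated by Zaman et al. (2023) is an example.
- **(MF)** Condition (M) holds and agents interact through $d$ features. That is, $R(z,\mu)=b_z-\Phi^\top G_z(\Phi\mu)$, where $\Phi$ is a known matrix with columns in the Euclidean unit ball of $\mathbb R^d$ and $G_z$ is $L$-Lipschitz in the Euclidean norm.

The learner does not know $P$, $Q$ or $R$. It controls one agent and is never reset. At each step it chooses an action $a_t$ and names a mean-field $\nu$. It then observes $(z_{t+1},s_{t+1})$ and a reward in $[0,1]$ with conditional mean $R(z_t,\nu)(s_t,a_t)$.

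**Assumption 3 (Communicating MDP).** From any pair $(z,s)$, any other pair can be reached under some policy in expected time at most $D$, an integer.

The learner knows $L$, $\rho$, $D$ and which case applies. We write $n=\max\{S,A,Z,H,D\}$.

## 3 LADDER REINFORCEMENT LEARNING

The ladder has $K$ rungs. Rung $k$ is a simulated agent with state-action pair $x^k_t=(s^k_t,a^k_t)$. All rungs see the same common noise and have independent individual noise. Rung $k$ is paid according to a *forecast*
$$r^k_t=r^k(z_t;x^1_t,\dots,x^{k-1}_t)\in[0,1]^{\mathcal X}.$$
Lower rungs ignore higher ones. Hence no rung can influence its own forecast, at any later time. In a symmetric $K$-player game, by contrast, the others could react to a deviation, and the effect could accumulate over a long horizon.

### 3.1 Forecast rules

Fix $\epsilon\in(0,1]$ and put
$$\delta=\frac{\epsilon^2}{1600L},\qquad N=\Big\lceil\frac{2L}{\delta}\Big\rceil,\qquad \beta=\min\Big\{\frac{\epsilon}{10LH},\frac1{8D}\Big\}.$$
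Thus $\sqrt{L\delta}=\epsilon/40$. Each rule uses estimates $\hat R(z,\nu)\in[0,1]^{\mathcal X}$ for $\nu$ in a finite *test set* $\mathcal G\subset\Delta(\mathcal X)$. Each rule also has step sizes $\gamma_k$ with $\gamma_1=1$. From a fixed point mass $m^0$, they define averages and weights by
$$m^k=(1-\gamma_k)m^{k-1}+\gamma_ke_{x^k}=\sum_{j\le k}w_{k,j}e_{x^j}.$$
All recursions in this subsection run over rungs, at a fixed time $t$.

**Test sets.** In cases (M) and (P), $\mathcal G$ is the set of empirical measures of $N$ points, so $|\mathcal G|\le(SA)^N$. For $y\in\Delta(\mathcal X)$, let $\theta_y\in\Delta(\mathcal G)$ be the law of the empirical measure of $N$ independent draws from $y$.

In case (MF), cover $[-1,1]^d$ by $\lceil4L\sqrt d/\delta\rceil^d$ cubes of diameter at most $\delta/(2L)$. For each cube that meets $\Phi\Delta(\mathcal X)$, find by linear programming one $\nu$ with $\Phi\nu$ in the cube. These points form $\mathcal G$. Let $\theta_y$ be the point mass at the representative of a cube containing $\Phi y$.

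In case (MP), $\mathcal G$ is the set of possible values of $m^0,\dots,m^{K-1}$, so $|\mathcal G|\le(SA)^K$.

**Rule for (M) and (MF).** Take $K=\lceil16\delta^{-2}\log(2|\mathcal G|)\rceil$ and $\gamma_k=1/k$. For $x\in\mathcal X$, define a skew-symmetric matrix on $\mathcal G$ by
$$M_x(\nu,\nu')=\Big\langle\hat R(\nu)-\hat R(\nu'),\ \frac{\nu+\nu'}2-e_x\Big\rangle\in[-2,2].$$
Starting from the uniform distribution $\lambda^1$ on $\mathcal G$, set
$$r^k=\sum_\nu\lambda^k(\nu)\hat R(\nu),\qquad \lambda^{k+1}(\nu)=\lambda^k(\nu)\Big(1+\frac\delta8\,(M_{x^k}\lambda^k)(\nu)\Big). \tag{2}$$
The factors in (2) are positive and $\langle\lambda^k,M_x\lambda^k\rangle=0$. Hence each $\lambda^k$ is a probability vector.

**Rule for (MP).** Take $K=\lceil8L/\delta\rceil$, $\gamma_k=2/(k+1)$ and $r^k=\hat R(m^{k-1})$.

**Rule for (P).** Take $K_0=\lceil4LN\log(SA)/\delta\rceil$, $K=K_0+\lceil40K_0/\epsilon\rceil$, $\gamma_k=1/\min\{k,K_0\}$ and
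$$r^k=\sum_\nu\theta_{m^{k-1}}(\nu)\hat R(\nu).$$

### 3.2 Ladder learning algorithm

For a failure probability $\alpha$ and a large absolute constant $C$, let
$$b=\big\lceil C(\delta^{-2}+SZ\beta^{-2})\log(2SAZ|\mathcal G|/\alpha)\big\rceil .$$
A triple $(z,s,a)$ is *finished* once it has been played $b$ times with each $\nu\in\mathcal G$. Its estimates are the averages over these plays and are not changed afterwards.

**Algorithm 1: Ladder Learning**

1. While some triple is unfinished, make the following attempt, at most $8SAZb|\mathcal G|$ times in total.
   - Using the estimates of the finished triples, compute a policy that maximizes the probability of playing an unfinished triple within $2D+1$ steps.
   - Follow it until this happens or the steps run out. At the unfinished triple, name a mean-field that still needs samples.
2. Form $\hat R$. Take $\hat P$ and $\hat Q$ as marginals of the empirical transition laws, using one fixed $(s,a)$ for $\hat Q$.
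3. For $k=1,\dots,K$, compute a deterministic stationary policy $\sigma^k$ that is optimal from every state of the following discounted MDP.
   - The state is $(z,s^1,\dots,s^k)$ and the action is $a^k$.
   - Each rung $j<k$ plays $a^j=\sigma^j(z,s^1,\dots,s^j)$.
   - The coordinates move independently under $\hat Q$ and $\hat P$.
   - The reward is $r^k(z;x^1,\dots,x^{k-1})(s^k,a^k)$.
4. **Output** $\sigma^1,\dots,\sigma^K$.

These tables define the *ladder policy*. An agent privately draws a rung $j$ at time $0$ and then always plays
$$a_t=\sigma^j(z_t,s^1_t,\dots,s^{j-1}_t,s_t),$$
where $s_t$ is its real state. The simulated rungs start independently from $p_0$ and move under $\hat P$ and the observed noise.

- In cases (M), (MF) and (MP), the agent draws $j$ with probability $w_{K,j}$ and simulates the lower rungs privately.
- In case (P), a single ladder is public. The signal is $\omega_t=(J,s^1_t,\dots,s^K_t)$, with $J$ independent and uniform on $\{K_0,\dots,K-1\}$. The agent draws $j$ with probability $w_{J,j}$.

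## 4 FINITE TIME BOUNDS FOR LADDER LEARNING

We first control the estimates and the effect of their errors. Call the estimates *accurate* if $\|\hat R(z,\nu)-R(z,\nu)\|_\infty\le\delta$ for all $z$ and $\nu\in\mathcal G$, and every row of $\hat P$ and $\hat Q$ has $\ell_1$ error at most $\beta$.

**Lemma 1 (Exploration).** *Under Assumption 3, Algorithm 1 takes at most $8(2D+1)SAZb|\mathcal G|$ steps. With probability at least $1-\alpha$, it finishes all triples and its estimates are accurate.*

**Lemma 2 (Model error).** *Suppose two games share a reward satisfying Assumption 1, and the rows of their kernels differ by at most $\beta'$ in $\ell_1$. Then the exploitabilities of any fixed policy, with or without a public signal, differ by at most $5LH\beta'$.*

It therefore suffices to study the *model game*, which has kernels $\hat P,\hat Q$ and the true reward $R$. Lemmas 3–5 and Theorem 1 concern this game and assume that $\hat R$ has error at most $\delta$ on $\mathcal G$.

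**Lemma 3 (Optimality of each rung).** *Let $y$ be the flow of any policy, which may observe the ladder as a public signal. Then $\mathbb E_\rho\langle r^k,y-e_{x^k}\rangle\le0$ for every $k$.*

The next two lemmas control the forecasts at each time separately. This is why $K$ does not depend on the horizon. Define the smoothed reward $\bar R(y)=\sum_\nu\theta_y(\nu)R(\nu)$.

**Lemma 4 (Monotone forecasts).** *In cases (M) and (MF), for every $z$, all $y,y'\in\Delta(\mathcal X)$ and every sequence $x^1,\dots,x^K$,*
$$\langle\bar R(y)-R(y'),\,y-y'\rangle\le\delta, \tag{3}$$
$$\frac1K\sum_{k=1}^K\langle\bar R(y)-r^k,\ y-e_{x^k}\rangle\le8\delta. \tag{4}$$

Inequality (4) holds for all $y$ at once. We may thus apply it to a flow that depends on the entire history of the noise, although the forecasts do not.

For the potential case, let $y^j_t$ be the conditional law of $x^j_t$ given the paths of the noise and of rungs $1,\dots,j-1$ up to time $t$. Put $\mu^k=\sum_{j\le k}w_{k,j}y^j$ and $\mathrm{sp}(v)=\max_xv(x)-\min_xv(x)$.

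**Lemma 5 (Potential forecasts).** *In case (P), for $K_0\le k<K$ and all $t$,*
$$\mathbb E\,\mathrm{sp}\big(r^{k+1}_t-R(z_t,\mu^k_t)\big)\le12\epsilon/40 .$$

These lemmas give our main structural result, which does not use Assumption 3.

**Theorem 1 (Horizon-free memory).** *Under Assumptions 1 and 2, for every $z_0$ and $p_0$, the ladder policy is an $(\epsilon/2)$-MFE of the model game. In case (P) it is a weak one. The number of rungs is as follows.*

| Case | $K$ |
|---|---|
| (M) | $O(L^4\epsilon^{-6}\log(SA))$ |
| (P) | $O(L^4\epsilon^{-5}\log(SA))$ |
| (MP) | $O(L^2\epsilon^{-2})$ |
| (MF) | $O(dL^2\epsilon^{-4}\log(2dL/\epsilon))$ |

Besides the fixed tables, an agent needs only $O(K\log S)$ bits of memory. Computing the tables amounts to solving $K$ single-agent MDPs in sequence. Together with Lemmas 1 and 2, this gives the learning guarantee.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\alpha=1/10$. With probability at least $1-\alpha$, the ladder policy is an $\epsilon$-MFE of the true game (weak in case (P)), simultaneously for all $z_0$ and $p_0$. The sample path has length*
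$$n^{O(L^2/\epsilon^2)}\ \text{ in cases (M), (P), (MP)},\qquad n^{O(1)}(2dL/\epsilon)^{O(d)}\ \text{ in case (MF)}.$$
*The running time is $n^{O(K)}$. A smaller $\alpha$ multiplies these bounds by a power of $\log(1/\alpha)$.*

Since the forecasts do not involve $\rho$, the construction also covers the limit of patient agents.

**Corollary 2.** *Under Assumptions 1 and 2, for each $\epsilon$ there are a number $\rho_0<1$ and tables $\sigma^1,\dots,\sigma^K$ with the following property. Their ladder policy is an $\epsilon$-MFE (weak in case (P)) for all $\rho\in(\rho_0,1)$ and all $z_0,p_0$.*

## 5 LOWER BOUNDS

The first lower bound shows that the exponent $L^2/\epsilon^2$ is optimal up to a constant factor.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $L\ge1$, $0<\epsilon\le c$ and $n\ge(L/\epsilon)^{1/c}$. Consider the games in case (MP) that satisfy Assumptions 1 and 3 with $S,A,Z,H,D\le n$. Suppose a learner takes at most $T$ steps and returns a weak $\epsilon$-MFE with probability at least $1/2$ in each such game. Then*
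$$T\ge n^{cL^2/\epsilon^2}.$$
*This holds even if it knows $P$ and $Q$ and may sample the reward of any triple at any step.*

Case (MP) lies in both (M) and (P), so the sample bound of Corollary 1 is tight in all three cases. The running time in case (MP) is tight as well.

The second lower bound shows that time close to $n^{\log n}$ is needed when only one of the two properties holds. The randomized Exponential Time Hypothesis (ETH) states that, for some $c'>0$, no bounded-error algorithm solves 3-SAT on $m$ variables in time $O(2^{c'm})$.

**Theorem 3.** *Assume the randomized ETH, and let $L=1$ and $\epsilon=10^{-3}$. Consider games given by explicit tables, with rewards affine in $\mu$, that satisfy Assumptions 1 and 3 and condition (M). No algorithm running in time*
$$n^{o(\log n/(\log\log n)^2)}$$
*can find a weak $\epsilon$-MFE with probability at least $0.9$ and sample its first action at a given state. The same holds with (P) in place of (M).*

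In both constructions the population acts as a memory. Each agent stores a small part of an encoding of the past shocks, and good play depends on the whole encoding.

## 6 CONCLUSION & FUTURE WORK

Monotone and potential MFGs with common noise have approximate equilibria whose memory does not grow with the horizon. They can be learned along one sample path in $n^{\Theta(L^2/\epsilon^2)}$ steps. At fixed accuracy, the two structures together give polynomial time, while either alone gives a quasi-polynomial time that is nearly optimal.

Several questions remain. We have not determined the best power of $1/\epsilon$ in the time exponents for (M) and (P). Our constants are too large for direct use, so it would be useful to test short ladders trained with function approximation. We also do not know whether case (P) admits the same bounds without a public signal, or how far the results extend to dynamics that depend on the mean-field.

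## REFERENCES

- Aaronson, S., Impagliazzo, R., and Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.
- Aaronson, S. and Wigderson, A. (2009). Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*.
- Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.*
- Bonnans, J. F., Liu, K., Oudjane, N., Pfeiffer, L., and Wan, C. (2023). Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. *SIAM J. Optim.*
- Camerer, C., Ho, T.-H., and Chong, J.-K. (2004). A cognitive hierarchy model of games. *Quart. J. Econ.*
- Cardaliaguet, P. and Hadikhanloo, S. (2017). Learning in mean field games: the fictitious play. *ESAIM: COCV*.
- Carmona, R., Delarue, F., and Lacker, D. (2016). Mean field games with common noise. *Ann. Probab.*
- Carmona, R., Laurière, M., and Tan, Z. (2023). Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. *Ann. Appl. Probab.*
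- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Grigoriadis, M. and Khachiyan, L. (1995). A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*
- Huang, J., He, N., and Krause, A. (2024). Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*.
- Huang, M., Malhamé, R., and Caines, P. (2006). Large population stochastic dynamic games. *Commun. Inf. Syst.*
- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*
- Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Krusell, P. and Smith, A. (1998). Income and wealth heterogeneity in the macroeconomy. *J. Polit. Econ.*
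- Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.
- Lambrecht, G. and Laurière, M. (2026a). Population-aware imitation learning in mean-field games with common noise. arXiv:2605.03357.
- Lambrecht, G. and Laurière, M. (2026b). Bayesian learning of parametric mean field games with common noise. arXiv:2610.23387.
- Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. *Japan. J. Math.*
- Lavigne, P. and Pfeiffer, L. (2023). Generalized conditional gradient and learning in potential mean field games. *Appl. Math. Optim.*
- Lipton, R., Markakis, E., and Mehta, A. (2003). Playing large games using simple strategies. *EC*.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM*.
- Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Moll, B. (2025). The trouble with rational expectations in heterogeneous agent models: a challenge for macroeconomics. arXiv:2508.20571.
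- Motte, M. and Pham, H. (2023). Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.*
- Neumann, B. A. and Seifried, F. T. (2024). Finite state mean field games with common shocks. arXiv:2404.08316.
- Perrin, S., Pérolat, J., Laurière, M., Geist, M., Élie, R., and Pietquin, O. (2020). Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*.
- Perrin, S., Laurière, M., Pérolat, J., Élie, R., Geist, M., and Pietquin, O. (2022). Generalization in mean field games by learning master policies. *AAAI*.
- Yardim, B., Goldman, A., and He, N. (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*.
- Zaman, M. A. uz, Koppel, A., Bhatt, S., and Başar, T. (2023). Oracle-free reinforcement learning in mean-field games along a single sample path. *AISTATS*. arXiv:2208.11639.
- Zeng, S., Bhatt, S., Koppel, A., and Ganesh, S. (2025). Learning in herding mean field games: single-loop algorithm with finite-time convergence analysis. *AISTATS*.

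# Appendix

## A EXTENDED LITERATURE

For cooperative problems with common noise, Carmona et al. (2023) run Q-learning on a discretized simplex, and Motte and Pham (2023) quantify the approximation by finitely many agents. For games, Neumann and Seifried (2024) truncate the number of shocks. Lambrecht and Laurière (2026a,b) study imitation learning and Bayesian learning. Without structural assumptions, computing equilibria is PPAD-hard even in the absence of common noise (Yardim et al., 2024).

The ladder resembles the cognitive hierarchy of Camerer et al. (2004). Its logarithmic length parallels the small-support equilibria of Lipton et al. (2003). Update (2) is the product update of Cesa-Bianchi et al. (2007), with skew-symmetry used as in Grigoriadis and Khachiyan (1995). The last step of the monotone proof is a quantitative form of the argument of Minty (1962).

The potential cases use the Frank–Wolfe recursions of Jaggi (2013) and Lacoste-Julien (2016). Related uses in MFGs and aggregative optimization appear in Cardaliaguet and Hadikhanloo (2017), Lavigne and Pfeiffer (2023), and Bonnans et al. (2023). Lemmas 1 and 2 are standard arguments in the style of Kearns and Singh (2002).

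Theorem 3 uses the sum-check protocol of Lund et al. (1992) and a square arrangement of data as in Aaronson and Wigderson (2009). Deriving quasi-polynomial hardness from instances of size about $2^{\sqrt m}$ follows Aaronson et al. (2014).

## B Proofs of Results in Section 4

### B.1 Proof of Lemma 1

We first bound the estimation errors and then count successful attempts. Apply Hoeffding's inequality to the successive samples of each triple, for the rewards and for the indicator of each subset of $\mathcal Z\times\mathcal S$. By a union bound and the choice of $b$, the following holds with probability at least $1-\alpha/2$. Every triple that becomes finished has reward errors at most $\delta$, and its empirical law of $(z',s')$ has $\ell_1$ error at most $\beta$. Taking marginals does not increase this error.

Consider an attempt at whose start all finished triples satisfy these bounds and some triple is unfinished. By Assumption 3 and Markov's inequality, some policy succeeds with probability at least $1/2$. Success depends on at most $2D$ transitions, all from finished triples. Hence the estimated and true success probabilities of any policy differ by at most $D\beta\le1/8$. The chosen policy therefore succeeds with conditional probability at least $1/4$.

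Exactly $SAZb|\mathcal G|$ successes finish all triples. By the Chernoff bound, the probability that the error bounds hold but eight times this many attempts do not suffice is at most $\exp(-SAZb|\mathcal G|/4)\le\alpha/2$. ∎

### B.2 Proof of Lemma 2

Fix the policy $\pi$, a deviation $\pi'$, and a public history up to time $t$. Coupling the agent's transitions shows that each of $\mu^\pi_t$ and $\mu^{\pi'}_t$ differs between the two games by at most $t\beta'$ in $\ell_1$. Thus $\langle R(\mu^\pi_t),\mu^{\pi'}_t-\mu^\pi_t\rangle$ changes by at most $(2L+2)t\beta'$.

This quantity lies in $[-1,1]$, and the law of the public history changes by at most $t\beta'$ in $\ell_1$. Its expectation therefore changes by at most $(2L+3)t\beta'\le5Lt\beta'$. Use $(1-\rho)\sum_t\rho^tt\le H$ and take the supremum over $\pi'$. ∎

### B.3 Proof of Lemma 3

Run the given policy for an extra agent with its own independent individual noise. Given the paths of the common noise and the ladder up to time $t$, its state-action pair has law $y_t$. Its discounted payoff under the forecast $r^k$ is therefore $\mathbb E_\rho\langle r^k,y\rangle$.

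The noise and rungs $1,\dots,k-1$ evolve autonomously. Rungs $k,\dots,K$ can be generated from them, step by step, with independent randomness. Hence the extra agent follows a randomized history-dependent policy in the $k$-th MDP of Algorithm 1. Its payoff is at most that of $\sigma^k$, which is $\mathbb E_\rho\langle r^k,e_{x^k}\rangle$. ∎

### B.4 Proof of Lemma 4

Both claims rest on one property of the test set: for all $y,y'\in\Delta(\mathcal X)$,
$$\sum_\nu\theta_y(\nu)\,\langle R(\nu)-R(y'),\ y-\nu\rangle\le\delta. \tag{5}$$

In case (MF), the only term is at most $L\|\Phi\nu-\Phi y'\|_2\|\Phi y-\Phi\nu\|_2\le2L\cdot\delta/(2L)$.

In case (M), let $X_0,\dots,X_N$ be independent with law $y$, and let $\hat y$ be the empirical measure of $X_1,\dots,X_N$. The term containing $R(y')$ has mean zero. Let $\tilde y$ be $\hat y$ with $X_1$ replaced by $X_0$. Exchanging $X_0$ and $X_1$ gives
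$$\mathbb E\langle R(\hat y),y-\hat y\rangle=\mathbb E\big[R(\hat y)(X_0)-R(\hat y)(X_1)\big]=\mathbb E\big[R(\tilde y)(X_1)-R(\hat y)(X_1)\big]\le\frac{2L}N\le\delta .$$
This proves (5). To obtain (3), write $y-y'=(y-\nu)+(\nu-y')$ and use (5) and (M).

For (4), put $g^k=M_{x^k}\lambda^k$ and $\eta=\delta/8$. We have $|g^k(\nu)|\le2$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. So for every $\nu\in\mathcal G$,
$$0\ge\log\lambda^{K+1}(\nu)\ge-\log|\mathcal G|+\eta\sum_kg^k(\nu)-4\eta^2K .$$
By the choice of $K$,
$$\frac1K\sum_kg^k(\nu)\le\frac{\log|\mathcal G|}{\eta K}+4\eta\le\delta. \tag{6}$$

Replacing $\hat R$ by $R$ in $r^k$ gives
$$\langle\bar R(y)-r^k,y-e_{x^k}\rangle\le2\delta+\sum_{\nu,\nu'}\theta_y(\nu)\lambda^k(\nu')\,\langle R(\nu)-R(\nu'),\ y-e_{x^k}\rangle .$$
Now split
$$y-e_{x^k}=(y-\nu)+\frac{\nu-\nu'}2+\Big(\frac{\nu+\nu'}2-e_{x^k}\Big).$$
The first part contributes at most $\delta$, by (5). The second contributes at most $0$, by (M). In the third, replacing $R$ by $\hat R$ costs at most $4\delta$ and leaves $\sum_\nu\theta_y(\nu)g^k(\nu)$. Averaging over $k$ and using (6) gives the bound $2\delta+\delta+4\delta+\delta=8\delta$. ∎

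### B.5 Proof of Lemma 5

We first show that the polynomial $\bar R$ approximates $R$. We then show that $\bar R(m^k)$ concentrates around $\bar R(\mu^k)$. Write $\xi=\sqrt{L\delta}=\epsilon/40$.

*Approximation.* Let $\hat y$ be the empirical measure of independent draws $X_1,\dots,X_N$ from $y$. Pass from $y$ to $\hat y$ by adding the increments $(e_{X_i}-y)/N$ one at a time. All intermediate points lie in the simplex. Each increment has conditional mean zero and norm at most $2/N$. By (1), for any $x$ and $\tau\in[0,1]$,
$$\big|\mathbb E\,W((1-\tau)\hat y+\tau e_x)-W((1-\tau)y+\tau e_x)\big|\le2L/N. \tag{7}$$
Also by (1), for any $\nu,x,x'$,
$$\big|W((1-\tau)\nu+\tau e_x)-W((1-\tau)\nu+\tau e_{x'})-\tau\big(R(\nu)(x)-R(\nu)(x')\big)\big|\le4L\tau^2 .$$
Apply this with $\nu=y$, and in expectation with $\nu=\hat y$. Together with (7) it gives
$$\tau\,\mathrm{sp}(\bar R(y)-R(y))\le4L/N+8L\tau^2 .$$
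Taking $\tau=N^{-1/2}$,
$$\mathrm{sp}(\bar R(y)-R(y))\le12L/\sqrt N\le9\xi\qquad\text{for all }y. \tag{8}$$

*Concentration.* Fix $t$ and condition on $z_{0:t}$. Let $\mathcal F$ be the family of functions
$$x_1\mapsto R\Big(\frac1N\sum_{i=1}^Ne_{x_i}\Big)(x),$$
indexed by $x,x_2,\dots,x_N\in\mathcal X$. It has at most $(SA)^N$ members, each of span at most $2L/N$. The value $\bar R(y)(x)$ is an integral against the product measure $y^{\otimes N}$. Changing one factor at a time gives
$$\|\bar R(m^k_t)-\bar R(\mu^k_t)\|_\infty\le N\max_{f\in\mathcal F}|\langle f,m^k_t-\mu^k_t\rangle| .$$

Reveal the paths of the rungs up to time $t$, in the order $1,2,\dots,k$. By the definition of $y^j_t$,
$$\langle f,m^k_t-\mu^k_t\rangle=\sum_{j\le k}w_{k,j}\langle f,e_{x^j_t}-y^j_t\rangle$$
is a sum of martingale differences. The $j$-th has a conditional range of length at most $2Lw_{k,j}/N$. For $k\ge K_0$ all weights are at most $1/K_0$, so $\sum_jw_{k,j}^2\le1/K_0$. By Hoeffding's lemma, the sum is sub-Gaussian with variance proxy $L^2/(N^2K_0)$. The maximal inequality for sub-Gaussian variables gives
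$$\mathbb E\|\bar R(m^k_t)-\bar R(\mu^k_t)\|_\infty\le L\sqrt{\frac{2\log(2(SA)^N)}{K_0}}\le2L\sqrt{\frac{N\log(SA)}{K_0}}\le\xi. \tag{9}$$

Finally, $\|r^{k+1}_t-\bar R(m^k_t)\|_\infty\le\delta$. Since $\mathrm{sp}(v)\le2\|v\|_\infty$, inequalities (8) and (9) bound the expected span by $2\delta+2\xi+9\xi\le12\xi$. ∎

### B.6 Proof of Theorem 1

The orders of $K$ follow from Section 3.1. We bound the exploitability for each forecast rule. Put $\tau=\sqrt{\delta/L}\le1/2$.

When simulation is private, an agent who draws rung $k$ has the same law as rung $k$. The flow of the ladder policy is then
$$\mu_t=\mathbb E[m^K_t\mid z_{0:t}]. \tag{10}$$
In these cases, let $\mu'$ be the flow of any deviation and put $y=\mu+\tau(\mu'-\mu)$. By convexity, $y$ is a flow.

*Cases (M) and (MF).* Both $y_t$ and $\bar R(z_t,y_t)$ are functions of $z_{0:t}$. Using (10), then Lemma 3, then (4),
$$\tau\,\mathbb E_\rho\langle\bar R(y),\mu'-\mu\rangle=\frac1K\sum_k\mathbb E_\rho\langle\bar R(y),y-e_{x^k}\rangle\le\frac1K\sum_k\mathbb E_\rho\langle\bar R(y)-r^k,y-e_{x^k}\rangle\le8\delta .$$
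Let $y'=\mu+2\tau(\mu'-\mu)$, which lies in the simplex. By (3) and Assumption 1,
$$\tau\langle R(y')-\bar R(y),\mu'-\mu\rangle\le\delta,\qquad\langle R(\mu)-R(y'),\mu'-\mu\rangle\le8L\tau .$$
Combining the three bounds,
$$\mathbb E_\rho\langle R(\mu),\mu'-\mu\rangle\le9\delta/\tau+8L\tau=17\sqrt{L\delta}<\epsilon/2 .$$

*Case (MP).* Let $h_k=\mathbb E_\rho[W(y)-W(m^k)]$. Lemma 3, the accuracy of $\hat R$, and the concavity of $W$ give
$$\mathbb E_\rho\langle R(m^{k-1}),e_{x^k}-m^{k-1}\rangle\ge\mathbb E_\rho\langle R(m^{k-1}),y-m^{k-1}\rangle-2\delta\ge h_{k-1}-2\delta .$$
By (1),
$$h_k\le(1-\gamma_k)h_{k-1}+2\gamma_k\delta+2L\gamma_k^2 .$$
Induction yields $h_k\le2\delta+8L/(k+1)$. Indeed, the case $k=1$ follows from $\gamma_1=1$, and the inductive step follows from $\frac{k-1}k+\frac1{k+1}\le1$. Hence $h_K\le3\delta$.

By (10) and Jensen's inequality, $\mathbb E_\rho[W(y)-W(\mu)]\le3\delta$. Applying (1) once more,
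$$\mathbb E_\rho\langle R(\mu),\mu'-\mu\rangle\le3\delta/\tau+2L\tau=5\sqrt{L\delta}<\epsilon/2 .$$

*Case (P).* Given the public history, a real agent who draws rung $j$ has law $y^j_t$. This is because it uses the same table and the same lower rungs as rung $j$, with independent individual noise. So on the event $J=k$ the population flow is $\mu^k$.

Condition on $J=k$ and let $\mu'$ be the flow of any deviation. The forecast $r^{k+1}$ depends only on the noise and on rungs $1,\dots,k$. Hence Lemma 3 gives $\mathbb E_\rho\langle r^{k+1},\mu'-y^{k+1}\rangle\le0$. By Lemma 5,
$$\mathbb E_\rho\langle R(\mu^k),\mu'-y^{k+1}\rangle\le12\epsilon/40 .$$
Since $\mu^{k+1}=\mu^k+(y^{k+1}-\mu^k)/K_0$, inequality (1) gives
$$\langle R(\mu^k),y^{k+1}-\mu^k\rangle\le K_0\big(W(\mu^{k+1})-W(\mu^k)\big)+2L/K_0 .$$
Apply $\mathbb E_\rho$ to the last bound, add the previous one, and average over $k=K_0,\dots,K-1$. The terms in $W$ telescope, because $J$ is independent of the ladder. By the first part of (1),
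$$\mathcal E\le\frac{12\epsilon}{40}+\frac{K_0}{K-K_0}+\frac{2L}{K_0}\le\frac{14\epsilon}{40}<\frac\epsilon2 .$$

Each $\sigma^k$ is optimal from every state, so the argument applies to every $z_0$ and $p_0$. ∎

### B.7 Proofs of Corollaries 1 and 2

On the event of Lemma 1, Theorem 1 and Lemma 2 bound the true exploitability by $\epsilon/2+5LH\beta\le\epsilon$. The path length is $|\mathcal G|\cdot\mathrm{poly}(n,L/\epsilon,\log(2|\mathcal G|/\alpha))$. Inserting the sizes of the test sets gives the sample bounds.

The $k$-th MDP has $ZS^k$ states and $A$ actions. Each of its rewards takes $\mathrm{poly}(K,|\mathcal G|,n)$ operations to compute, and the MDP is solved by linear programming. We take the numerical inputs to be rationals of polynomial bit length. Exact arithmetic in (2) then increases bit lengths by a factor $2^{O(K)}$. Since $|\mathcal G|\le n^{O(K)}$ in every case, the total time is $n^{O(K)}$. This proves Corollary 1.

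For Corollary 2, use the exact $P,Q,R$ as the estimates. Every finite MDP has a deterministic stationary policy that is optimal from every state for all $\rho$ close enough to $1$ (Blackwell, 1962). Choose $\sigma^1,\dots,\sigma^K$ in turn with this property. This is possible because the rewards and transitions of the $k$-th MDP do not involve $\rho$. Let $\rho_0$ be the largest of the $K$ thresholds and apply Theorem 1. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Theorem 2

The noise writes a random codeword into the population, and each codeword has its own hidden best action. We show that an equilibrium must encode a constant fraction of these actions.

*Dynamics.* Put
$$h=32\epsilon/L,\qquad k=2\lfloor1/(32h^2)\rfloor,\qquad A=\lceil4/h\rceil,\qquad H=2k^2 .$$
For small $c$ we have $h\le1/2$ and $L\le1/(32h^2)\le k\le1/(16h^2)$. Choose a prime $q\in[n^{1/4}/2,n^{1/4}]$. For small $c$ it exceeds $k$. Let $\mathcal C$ be the set of polynomials over $\mathbb F_q$ of degree less than $k/2$, so $|\mathcal C|=q^{k/2}$.

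The states are pairs $(i,v)\in\{1,\dots,k\}\times\mathbb F_q$. Initially $i$ is uniform and $v=0$. We take $z_0=(0,0)$. For $t\ge1$, the values $z_t=(j_t,u_t)$ are independent and uniform on $\{0,\dots,k/2-1\}\times\mathbb F_q$. Whatever the action, $(i,v)$ moves to $(i,v+u_ti^{j_t})$.

For $F\in\mathcal C$, let $g_F$ be the uniform distribution on $\{(i,F(i)):1\le i\le k\}$. The state marginal at time $t$ is $g_{F_t}$, where $F_t(X)=\sum_{l<t}u_lX^{j_l}$. Distinct members of $\mathcal C$ agree at fewer than $k/2$ points, so
$$\|g_F\|_2^2=1/k,\qquad\langle g_F,g_{F'}\rangle\le1/(2k)\quad(F\ne F'). \tag{11}$$

*Rewards.* For a table $f:\mathcal C\to\mathcal A$, put $v_F=(g_F/2,\,-he_{f(F)})\in\mathbb R^{\mathcal S}\times\mathbb R^{\mathcal A}$. Let $\Pi$ be the Euclidean projection onto $\mathcal K=\mathrm{conv}\{v_F:F\in\mathcal C\}$. Let $B\mu$ be the pair of state and action marginals of $\mu$. Observed rewards are Bernoulli, with means
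$$R_f(\mu)=\tfrac12\mathbf 1-\tfrac L2B^\top\Pi(B\mu).$$
The map $\Pi$ is the gradient of the convex function $v\mapsto\frac12\big(\|v\|_2^2-\mathrm{dist}(v,\mathcal K)^2\big)$, so (MP) holds. It is nonexpansive, and the columns of $B$ have norm $\sqrt2$, so Assumption 1 holds. The entries of $R_f$ lie in $[\frac12-\frac L{4k},\frac12+\frac{Lh}2]\subset[0,1]$.

Suppose $B\mu=(g_F,w)$ with $w(f(F))\le h$. By (11), for every $F'\ne F$,
$$\langle B\mu-v_F,\ v_{F'}-v_F\rangle\le-\frac1{8k}+h\big(w(f(F))+h\big)\le-\frac1{8k}+2h^2\le0 .$$
Hence $\Pi(B\mu)=v_F$, and action $f(F)$ pays $Lh/2$ more than every other action in every state.

Consider the deviation that always takes an action of highest current reward. Actions do not affect states, so its gain is nonnegative at all times. In the situation just described, its gain is at least $(Lh/2)(1-h)\ge Lh/4$.

*One policy suits few tables.* Let $E_t$ be the event that all $k/2$ exponents occur among $j_1,\dots,j_{t-1}$. Given $E_t$, the polynomial $F_t$ is uniform on $\mathcal C$. By the coupon collector bound, the first time $\zeta$ at which $E_t$ holds has mean at most $k^2$. Thus
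$$\mathbb E_\rho[\mathbf 1_{E}]=\mathbb E\rho^\zeta\ge1-k^2/H=1/2 .$$

Fix a policy and a signal, with action marginals $w_t$. Define
$$\psi_F(a)=\frac{\mathbb E_\rho[\mathbf 1\{E_t,\ F_t=F,\ w_t(a)>h\}]}{\mathbb E_\rho[\mathbf 1\{E_t,\ F_t=F\}]}.$$
These numbers do not depend on $f$, and $\sum_a\psi_F(a)\le1/h$. The deviation above shows that the exploitability under $R_f$ is at least
$$\frac{Lh}8\,(1-\bar\psi)=4\epsilon(1-\bar\psi),\qquad\text{where }\bar\psi=\frac1{|\mathcal C|}\sum_F\psi_F(f(F)).$$
Exploitability at most $2\epsilon$ therefore requires $\bar\psi\ge1/2$. For uniformly random $f$, the terms of $\bar\psi$ are independent, lie in $[0,1]$, and have mean at most $1/(hA)\le1/4$. By Hoeffding's inequality, a fixed policy is a weak $2\epsilon$-MFE for at most a fraction $e^{-|\mathcal C|/8}$ of the tables.

*Counting.* To obtain Assumption 3, replace the next state by a uniform one with probability $\kappa=\epsilon/(10LH)$. Then $D\le\lceil SZ/\kappa\rceil$. By Lemma 2, a weak $\epsilon$-MFE of the modified game is a weak $2\epsilon$-MFE of the original one. All of $S,A,Z,H,D$ are at most $q^2(L/\epsilon)^{O(1)}$, which is at most $n$ for small $c$.

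Draw $f$ uniformly. Fix the learner's internal randomness and the randomness driving the transitions, both of which are independent of $f$. The output is then a function of at most $T$ reward bits, so it takes at most $2^T$ values. The success probability is therefore at most $2^Te^{-|\mathcal C|/8}$. If it is at least $1/2$, then $T\ge q^{k/2}/8-1$. Since $k\ge L^2/(32^3\epsilon^2)$, this is at least $n^{cL^2/\epsilon^2}$ for small $c$. ∎

### C.2 Proof of Theorem 3

We build a game of size $2^{O(\sqrt m\log m)}$ whose first equilibrium action reveals whether a formula on $m$ variables has a number of solutions divisible by a given prime. Half of the agents run an interactive proof. The other half store its random challenges.

*The source problem.* We use the sparsification lemma (Impagliazzo et al., 2001) and the standard splitting of variables into copies. Under the randomized ETH, they rule out time $2^{o(m)}$ for formulas with $m$ variables, at most three literals per clause, and at most three occurrences per variable.

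Let $U\le2^m$ be the number of satisfying assignments of such a formula. Then $U=0$ if and only if $m+1$ given distinct primes all divide $U$. So it suffices to decide whether $q\mid U$ for primes $q$ with $100m\le q\le O(m^2)$.

Over $\mathbb F_q$, let $g$ be the product over clauses of $1-\prod_\ell(1-\ell)$, where $\ell$ ranges over the literals $X_i$ or $1-X_i$ of the clause. Then $g$ has degree at most $3$ in each variable, and its sum over $\{0,1\}^m$ is $U \bmod q$.

The sum-check protocol (Lund et al., 1992) starts from the claim $v_0=0$. In round $i$, the prover sends a univariate polynomial $h_i$ of degree at most $3$. The verifier checks that $h_i(0)+h_i(1)=v_{i-1}$, draws a public uniform $c_i\in\mathbb F_q$, and sets $v_i=h_i(c_i)$. Finally it checks that $v_m=g(c_1,\dots,c_m)$. If $q\mid U$, some prover always passes. Otherwise every prover passes with probability at most $3m/q$.

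*Dynamics.* Let $k=\lceil\sqrt m\rceil$. Regard $c_1,\dots,c_m$, padded with zeros, as the coefficients of $k$ polynomials $f_1,\dots,f_k$ of degree less than $k$.

The noise consists of a clock, which stops at a time $t^*$, and a fresh uniform element of $\mathbb F_q$. Each round below takes two periods. A message is chosen in the first, and the field element of the second is used as the round's coin.

Half of the agents start as *recorders*, whose actions have no effect. Each has a uniform label $x\in\mathbb F_q$. The other half start in one common state as *players*. At time $0$ a player chooses to *quit* or to *play*. The game then has two phases.

1. In $m$ sum-check rounds, a player's action is the prover's message. Its state stores the current claim and whether a check has failed. As the coins appear, a recorder updates the values $f_1(x),\dots,f_k(x)$.
2. The player's state then evaluates $g(c_1,\dots,c_m)$ clause by clause, with one round for each of the at most $3m$ literals. If the required $c_i$ is a coefficient of $f_j$, the player announces a polynomial $\tilde f$ of degree less than $k$. The corresponding coefficient of $\tilde f$ is used in place of $c_i$. With the round's coin $u$, the player's state adds $u\tilde f$ to a polynomial $F$, and each recorder adds $uf_j(x)$ to a scalar $w$. Both $F$ and $w$ start at zero.

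All states freeze at the end of these phases, at time $t^*\le8m+1$. Set $H=2t^*$, so that $\rho^{t^*}\ge1/2$. States and actions consist of $O(k)$ field elements, so there are $q^{O(k)}$ of them.

*Rewards.* We define raw rewards, which are zero before $t^*$. From $t^*$ on, a player who quit receives $1/2$. A player who played receives
$$\mathbf 1\{\text{all checks passed}\}-4\,\mu\{\text{recorders with }w\ne F(x)\}.$$
Write the last term as $-\Lambda\mu$. Here $\Lambda$ has entries in $\{0,4\}$ and is supported on player rows and recorder columns. Give the recorders either $+\Lambda^\top\mu$ or $-\Lambda^\top\mu$. The first choice makes the interaction matrix skew-symmetric, so (M) holds. The second makes it symmetric, so (P) holds. The actual reward $(\text{raw}+4)/8$ lies in $[0,1]$ and satisfies Assumption 1 with $L=1$.

*Value of playing.* Let $F^\circ$ be the value that $F$ would have under truthful announcements. Every recorder holds $w=F^\circ(x)$, whatever policy the population uses. If $F=F^\circ$ at the end, there is no penalty. Otherwise the two polynomials differ on a fraction at least $1-k/q\ge1/2$ of the labels. The penalty is then at least $4\cdot\frac12\cdot\frac12=1$.

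If $q\mid U$, honest play earns the largest possible raw reward, which is $1$.

Suppose $q\nmid U$. The probability of passing all checks with only truthful announcements is at most $3m/q$. In each round of the second phase, $F-F^\circ$ changes by $u(\tilde f-f_j)$, where $u$ is drawn after $\tilde f$ is chosen. If $F-F^\circ$ or $\tilde f-f_j$ is nonzero, the new difference vanishes with probability at most $1/q$. Hence the probability of lying at some point and ending with $F=F^\circ$ is at most $3m/q$. Playing therefore earns an expected raw reward of at most $6m/q<1/4$.

*Conclusion.* Playing is the better first action if $q\mid U$, and quitting is better otherwise. The worse action loses at least $\frac14\cdot\frac18\cdot\rho^{t^*}\ge\frac1{64}$ in discounted value. Players have mass $1/2$, and a recorder's payoff does not depend on its actions. So a policy under which a player takes the worse action with probability $p$ has exploitability at least $p/128$.

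To obtain Assumption 3, mix each of $P$ and $Q$ with the uniform distribution, with weight $\kappa=10^{-4}/H$. Then $D\le\lceil SZ/\kappa^2\rceil$, and by Lemma 2 exploitabilities change by at most $10^{-3}$. Every weak $10^{-3}$-MFE of the modified game thus has $p\le0.256$.

An algorithm as in the theorem therefore decides whether $q\mid U$ with error at most $0.356$. A majority over $O(\log m)$ runs for each of the $m+1$ primes decides satisfiability with bounded error. The game has $n=2^{O(\sqrt m\log m)}$, and its tables can be written in time $n^{O(1)}$. A running time of $n^{o(\log n/(\log\log n)^2)}$ would give total time $2^{o(m)}$, contradicting the randomized ETH. ∎
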